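# On the Existence of Safe Re-sequencing Timeouts in Time-Sensitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To avoid discarding packets, a re-sequencing buffer needs a timeout at least equal to the reordering late time offset (RTO) of its flow. In a lossy network, however, a timeout releases a burst, and this burst increases the RTO of other flows. We ask whether there exist timeouts that are safe for all buffers at once. We consider timer-based buffers that release packets instantly, FIFO links of equal rate, packets of equal size, and switching fabrics whose jitter exceeds two packet times. First, we show that timeouts that are safe for all traffic exist if and only if a graph, determined by the routes and the buffer placement, is acyclic. Then, for leaky-bucket flows in a network where total flow analysis converges without the buffers, we define a loop gain $\kappa$. If $\kappa<1$, safe timeouts exist. If $\kappa>1$, there are none in almost all large networks obtained by splitting the flows finely over parallel links, although delays in these networks are bounded. It follows that, over all networks and placements with at most $H\ge3$ hops per flow, the critical utilization is exactly $1/(H-1)$. We also give an explicit network with 25 flows that has no safe timeouts at 50% utilization.

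## I. Introduction

Time-sensitive networks promise bounded delay and zero congestion loss, but their switching fabrics may reorder packets. Order is restored by re-sequencing buffers, at the destination or inside the network [1], [3], [4]. Such a buffer stores early packets until the missing ones arrive or a timer expires. A packet that arrives after the buffer has given up on it is discarded.

Mohammadpour and Le Boudec [1] showed that the smallest timeout that avoids discards equals the RTO of the flow. They also identified two effects. A small RTO can be amplified by the jitter of downstream queues. And if packets can be lost, a timeout $T$ increases the burstiness of the flow as much as an additional jitter $T$ would.

These effects form a loop. A longer timeout creates a larger burst. The burst can enter a queue between two swapped packets of another flow and separate them further, so that this flow needs a longer timeout too. Call a choice of timeouts for the whole network *safe* if no buffer ever discards a packet. The goal of this paper is to determine when a safe choice exists.

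We use the buffers of [1], with fixed timeouts and unlimited storage. Links are lossy and have equal rates, ports are FIFO, packets have equal sizes, and the fabric jitter exceeds two packet times. In this model, our contributions are as follows.

- We bound the RTO after a port without using its jitter or any source arrival curve (Theorem 1). With this bound, we show that timeouts that are safe for all traffic exist if and only if the *flush graph* of the network is acyclic (Theorem 2).
- For leaky-bucket flows, assuming that total flow analysis converges without the buffers, we define a loop gain $\kappa$. It does not change when the network is *refined*, i.e., when flows are split and spread over parallel links. If $\kappa<1$, the network and all its refinements have safe timeouts (Theorem 3). If $\kappa>1$, almost no sufficiently fine and large refinement has any (Theorem 4).
- With at most $H\ge 3$ hops per flow, every placement has safe timeouts at utilization below $1/(H-1)$, and this constant is optimal. If buffers may only be placed just after the fabrics, the threshold is still asymptotic to $1/H$ (Theorem 5). Theorem 6 gives small explicit networks without safe timeouts, at utilization $2/(H-1)$.

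The failure in Theorems 4 and 5 occurs in stable networks. For every choice of timeouts, all delays and all RTOs are bounded, but some RTO exceeds the corresponding timeout.

Section II reviews related work and Section III gives the model. Section IV treats unconstrained sources and Section V treats leaky-bucket sources. Section VI applies the results to intermediate re-sequencing, and Section VII concludes. Proofs are in the appendix.

## II. Related Work

The RTO metric is defined in [2]. The calculus of [1] bounds it by sums of jitters, and is combined there with fixed-point total flow analysis (TFA) [7] when the network has cyclic dependencies. This yields safe timeouts when the computation converges, and no conclusion otherwise. Thomas, Mifdaoui and Le Boudec [5] extend the analysis to packet replication and elimination, assuming that timeouts are set as in [1]. RFC 9550 [4] describes timer-based ordering functions for DetNet. We know of no earlier work showing that safe timeouts can fail to exist in a stable network, or characterizing when they exist.

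Without re-sequencing, delay bounds for cyclic networks are obtained by the time-stopping method of Cruz [6], which leads to a spectral radius condition [8]. Our Lemma 1 is an instance of this method. On a ring with paths of $H$ hops, the condition is a utilization below $2/(H-1)$ [9]. FIFO networks can be unstable at arbitrarily low load [12].

Charny and Le Boudec [10] showed that a topology-independent delay bound exists below utilization $1/(H-1)$ and not above. Our threshold has the same value but concerns a different property. Adding timeouts to their estimate guarantees safe timeouts only below $1/(2(H-1))$. Their counterexamples are feed-forward, and in our model feed-forward networks always have safe timeouts.

Several of our tools are borrowed. Building bursts recursively along a tree is the method of [10]; see also [11]. That cross traffic separates two packets in a FIFO queue is the principle of packet-pair probing [13]. Bounding this traffic by the input link rates is known as line shaping [14]. Our random refinements are random graph lifts [15], and $\kappa$ is a Collatz–Wielandt number of a monotone homogeneous map [16].

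## III. Background Information

### A. Network Assumptions

The network consists of switches and directed links; parallel links are allowed. All links have the same rate and all packets have the same size. The time unit is the transmission time of one packet, and propagation delays are zero. Every link out of a switch is driven by a *port*, which is a work-conserving FIFO queue with unlimited storage. A packet reaches the far end of a link when its transmission ends. Any packet may be lost on any link.

A flow crosses a fixed sequence of at most $H$ ports, located in distinct switches. Its destination is at the far end of the last one. Its packets are numbered $1,2,\dots$ and come from a private access link. We take the emission time of a packet to be the time at which it is due at the first switch. Emission times of a flow are thus at least one unit apart.

In every switch, a packet crosses a *fabric* before it enters the port. The fabric may delay each packet by any amount in $[0,\varphi]$, where $\varphi>2$. In the automotive case study of [1], the fabric jitter is about $2.9$ packet times.

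A flow may have one re-sequencing buffer in each switch, and one at its destination. A buffer in a switch is either before the fabric (*ingress buffer*) or between the fabric and the port (*egress buffer*).

An *execution* starts from an empty network and has finitely many packets. It specifies emission times, losses, fabric delays, and the order of simultaneous arrivals. There are two restrictions on ties. Packets released together by a buffer enter the next element in sequence order, and an arrival at a buffer precedes a simultaneous timer expiry.

### B. RTO and Re-sequencing Buffer

Let $t_i$ be the time at which packet $i$ of a flow passes some point. The RTO at this point is the maximum of $[t_i-t_j]^+$ over the packets $i<j$ that reach it. An element that delays packets by at most $d$ increases the RTO by at most $d$.

A buffer $\beta$ has unlimited storage and a timeout $T_\beta\in[0,\infty)$. We use the following properties, which follow from [1, Theorem 1 and Appendix A].

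- **(B1)** Packets leave in sequence order, and none stays longer than $T_\beta$. If packets $1,2,\dots$ arrive in order, none is delayed.
- **(B2)** A packet is discarded if and only if a packet with a larger number arrived more than $T_\beta$ earlier.
- **(B3)** If packet 1 is missing and packets $2,3,\dots$ arrive in order at times $E_2,E_3,\dots$, then packet $i$ leaves at time $\max(E_2+T_\beta,E_i)$.

A vector $T=(T_\beta)$ is *safe* if no buffer discards a packet in any execution allowed by the source constraints. By (B2), this means that the RTO at the input of each buffer $\beta$ never exceeds $T_\beta$.

### C. The Flush Graph

A buffer located in a switch *feeds* the port by which its flow leaves that switch.

The *segment* of a buffer $\beta$ is the part of the path of its flow between the previous buffer, or the source, and $\beta$. A port is *exposed* for $\beta$ if both the port and the fabric before it lie in this segment. These are the ports that two swapped packets can cross before $\beta$ puts them back in order.

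The *flush graph* $\Gamma$ has the buffers as vertices. It has an arc $\beta'\to\beta$ when $\beta'$ feeds a port that is exposed for $\beta$.

### D. Notation List

- $f\ni p$: flow $f$ crosses port $p$.
- $f(\beta)$: the flow of buffer $\beta$.
- $k_p$: the number of links, including access links, from which port $p$ receives packets.
- $Q_\beta$: the maximum, over times $t$ in an execution, of the number of packets that enter $\beta$ before $t$ and leave it at $t$ or later.
- $\rho(\cdot)$: spectral radius.
- $\mathbf 1$: the vector of ones.

## IV. Timeouts That Are Safe for All Traffic

In this section, sources are constrained only by their access links. Ports may be overloaded, in which case there is no jitter bound and the calculus of [1] gives no RTO bound. The RTO is nevertheless bounded.

**Theorem 1.** *Consider a flow that crosses port $p$, and let $\lambda$ be its RTO at the input of the fabric before $p$. Its RTO at the output of $p$ is at most*
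$$k_p(\lambda+2\varphi+1)+\sum_{\beta\text{ feeds }p}Q_\beta. \tag{1}$$
*Furthermore, $Q_\beta\le T_\beta+\varphi+1$.*

The proof is in Appendix A. A backlog that is present before two swapped packets arrive delays both of them. They are separated only by what enters the port between them, and this comes either from an input link or from a buffer that feeds the port.

*Remark.* This is consistent with the tightness of [1, Theorem 7], which holds over all elements with a given jitter. A constant-rate FIFO port is a more restricted element.

**Theorem 2.** *Assume that sources are constrained only by their access links. Safe timeouts exist if and only if $\Gamma$ has no directed cycle.*

The proof is in Appendix B and has two steps. First, if $\Gamma$ is acyclic, timeouts are computed from (1) in topological order. Second, for every arc $\beta'\to\beta$, an execution with at most two flows shows that safety requires $T_\beta>T_{\beta'}$.

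*Example.* The graph $\Gamma$ is acyclic in each of the following cases.

1. All buffers are at destinations, so that no port is fed.
2. Every re-sequenced flow has an egress buffer in every switch, so that no port is exposed.
3. The network is feed-forward. Indeed, for an arc $\beta'\to\beta$ between buffers in switches, $f(\beta)$ crosses the port fed by $\beta'$ before the port fed by $\beta$.

*Remark.* Repeated use of (1) gives values that grow exponentially with the number of hops. When jitter bounds are available, one should use the smaller of (1) and the bound of [1] at every hop.

## V. Timeouts for Leaky-Bucket Flows

When $\Gamma$ has a cycle, safety depends on the traffic. From now on, flow $f$ emits at most $b_f+r_ft$ packets in every closed interval of length $t$, where $b_f\ge2$ and $r_f>0$. The utilization $u=\max_p\sum_{f\ni p}r_f$ is at most $1$.

### A. Delay Bounds

For a vector $x$ indexed by ports and a vector $w$ indexed by buffers, let
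$$J_{f,p}(x,w)=\sum_{q\text{ before }p}x_q+\sum_{\beta\text{ before }p}w_\beta,$$
where the sums are over the ports and buffers on the path of $f$. Let $M_{pq}$ be the total rate of the flows that cross $q$ and later $p$.

Throughout Section V we assume that $\rho(M)<1$. This is the convergence condition of TFA, without line shaping, for the network without buffers. The system
$$D_p=\sum_{f\ni p}r_fJ_{f,p}(D,w) \tag{2}$$
then has a unique solution $D(w)$, which is linear in $w$ with nonnegative coefficients.

**Lemma 1.** *There is a constant $c$, independent of the timeouts $T$, such that in every execution:*

1. *the delay in port $p$ is at most $c+D_p(T)$;*
2. *if $\beta$ feeds $p$ and $f=f(\beta)$, then $Q_\beta\le c+r_fJ_{f,p}(D(T),T)$.*

The proof is in Appendix C. In particular, delays are bounded for every choice of timeouts.

### B. The Loop Gain

Let $S$ be a set of buffers, to be thought of as those with large timeouts. The total burst that they can release into port $p$ is described by
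$$F^S_p(x,w)=\sum_{\beta\in S,\ \beta\text{ feeds }p}r_{f(\beta)}J_{f(\beta),p}(x,w).$$
For a buffer $\beta$, let $q_S(\beta)$ be the first port that is exposed for $\beta$ and fed by a buffer of $S$. Define
$$G^S_\beta(x,w)=F^S_{q_S(\beta)}(x,w)+\sum_{\substack{p\text{ exposed for }\beta\\ p\text{ after }q_S(\beta)}}x_p, \tag{3}$$
and $G^S_\beta=0$ if there is no such port.

Formula (3) follows two swapped packets along the segment of $\beta$. Before $q_S(\beta)$ they stay close, by Theorem 1. At $q_S(\beta)$ only a direct release from the buffers fits between them. After that, the gap can receive the whole burst of every port.

For $w\ge0$ with support $S$, let $\Phi(w)=G^S(D(w),w)$. The *loop gain* of the network is
$$\kappa=\sup_{w\ge0,\ w\ne0}\ \min_{\beta:\,w_\beta>0}\frac{\Phi_\beta(w)}{w_\beta}. \tag{4}$$
It depends on the routes, the rates and the placement, but not on the source bursts or on $\varphi$.

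An *$(N,n)$-refinement* of the network is obtained as follows.

- Every port, with its link, is replaced by $n$ parallel copies.
- Every flow $f$ is replaced by $Nn$ flows $(f,i,j)$, with $1\le i\le N$ and $1\le j\le n$. Each has rate $r_f/N$, burst $b_f$, and the same switches and buffer positions as $f$.
- Flow $(f,i,j)$ uses copy $\sigma_{f,i,p}(j)$ of port $p$, where $\sigma_{f,i,p}$ is a permutation of $\{1,\dots,n\}$.

Every copy of $p$ thus carries $N$ copies of each flow $f\ni p$, and $u$ and $H$ are unchanged. A refinement is *random* if the permutations are independent and uniform.

**Theorem 3.** *Assume $\rho(M)<1$. Every refinement has the same $\rho(M)$ and the same $\kappa$ as the network. If $\kappa<1$, the network and all its refinements have safe timeouts.*

The proof is in Appendix D. It fixes the timeouts of a group of buffers by solving a linear system, removes this group from $S$, and repeats.

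**Theorem 4.** *Assume $\rho(M)<1$ and $\kappa>1$. There is an $N_0$ such that, for every fixed $N\ge N_0$, the probability that a random $(N,n)$-refinement has safe timeouts tends to $0$ as $n\to\infty$.*

The proof is in Appendix F and has three steps. First, we silence a few flows so that the refinement is locally a tree. Second, we build bursts along this tree. Third, we place them between two packets of the flow whose timeout is smallest, after suitable weighting. In the resulting execution, the links lose at most one packet per flow and the fabrics swap a single pair of packets.

*Remark.* Apart from the case $\kappa=1$, the two theorems characterize the networks with $\rho(M)<1$ all of whose refinements have safe timeouts. Theorem 4 does not say that a particular network with $\kappa>1$ has none.

## VI. Application to Intermediate Re-sequencing

### A. The Critical Utilization

**Theorem 5.** *Consider leaky-bucket flows with at most $H\ge3$ hops.*

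1. *If $\rho(M)<1/2$, safe timeouts exist for every placement of buffers. This holds in particular if $u<1/(H-1)$.*
2. *For every $u$ with $1/(H-1)<u<2/(H-1)$, there is a network with utilization $u$ that has bounded delays for every choice of timeouts, and no safe timeouts. It is a ring of $H$ switches with parallel links and ingress buffers.*
3. *If $H=s^2$ for an integer $s\ge3$, the same holds with egress buffers only, for $2/(2H-3s+1)<u<2/(H-1)$.*

The proof is in Appendix G. Increasing the rates only adds executions, so networks without safe timeouts also exist at all higher utilizations. The critical utilization over all placements is therefore exactly $1/(H-1)$. For egress buffers, which is the position used in the case studies of [1], it is $(1+O(H^{-1/2}))/H$, by item 3 with $s=\lfloor\sqrt H\rfloor$.

*Example.* One intermediate buffer per flow is enough. Consider a ring with 7 ports and 7 flows. Each flow starts at a different port, crosses all 7, and has an egress buffer at its fifth hop. Let $u=1/4$, so that $\rho(M)=3/4$.

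For $w=\mathbf 1$, (2) reads $D=\frac34D+\frac3{28}$, hence $D=3/7$. Every buffer has four exposed ports, and
$$\kappa\ge\tfrac1{28}(4D+1)+3D=\tfrac{271}{196}>1.$$
Thus Theorem 4 applies at 25% utilization.

### B. A Small Explicit Network

Let $H$ be an odd prime. Consider a ring of $H$ switches, with $H$ parallel links from each switch to the next. Index the ports by $(j,x)\in\mathbb Z_H^2$, where $j$ is the switch. For every $(j,x)$, one flow of rate $u/H$ crosses the ports
$$(j+i,\ x+i^2),\qquad i=0,\dots,H-1.$$
It has an ingress buffer at each of its hops except the first. Every port carries $H$ flows, so the utilization is $u$.

**Theorem 6.** *This network has no safe timeouts if $u\ge2/(H-1)$.*

The proof is in Appendix H. For $H=5$, the network has 25 ports and 25 flows, and fails at 50% utilization. For $H=7$, it has 49 of each and fails at utilization $1/3$. We make no claim about delay bounds in these networks. If their buffers are replaced by buffers at the destinations only, Theorem 2 gives safe timeouts at any load.

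## VII. Conclusion

We have shown that setting every timeout to the RTO of its flow is a fixed-point problem, and that it may have no solution even when delays are bounded. For equal-rate FIFO links and equal-size packets, the placements that can be made safe for all traffic are those with an acyclic flush graph. For arbitrary placements and leaky-bucket flows with at most $H\ge3$ hops, the critical utilization is $1/(H-1)$.

The boundary cases $\kappa=1$ and $u=1/(H-1)$ remain open. Our negative results concern buffers that use fixed timers and release packets instantly. They do not cover other release rules, or buffers followed by a regulator.

## References

[1] E. Mohammadpour and J.-Y. Le Boudec, "On packet reordering in time-sensitive networks," arXiv:2008.03075, 2020.

[2] A. Morton et al., "Packet reordering metrics," RFC 4737, 2006.

[3] N. Finn, P. Thubert, B. Varga and J. Farkas, "Deterministic networking architecture," RFC 8655, 2019.

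[4] B. Varga, J. Farkas, S. Kehrer and T. Heer, "Deterministic networking (DetNet): Packet ordering function," RFC 9550, 2024.

[5] L. Thomas, A. Mifdaoui and J.-Y. Le Boudec, "Worst-case delay bounds in time-sensitive networks with packet replication and elimination," *IEEE/ACM Trans. Netw.*, 2022, arXiv:2110.05808.

[6] R. L. Cruz, "A calculus for network delay, part II: Network analysis," *IEEE Trans. Inf. Theory*, 1991.

[7] L. Thomas, J.-Y. Le Boudec and A. Mifdaoui, "On cyclic dependencies and regulators in time-sensitive networks," *Proc. RTSS*, 2019.

[8] A. Bouillard, "Stability and performance guarantees in networks with cyclic dependencies," arXiv:1810.02623, 2018.

[9] A. Amari and A. Mifdaoui, "Enhancing performance bounds of multiple-ring networks with cyclic dependencies based on network calculus," arXiv:1605.07353, 2016.

[10] A. Charny and J.-Y. Le Boudec, "Delay bounds in a network with aggregate scheduling," *Proc. QofIS*, 2000.

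[11] L. Maile, D. Voitlein, A. Grigorjew, K.-S. J. Hielscher and R. German, "On the validity of credit-based shaper delay guarantees in decentralized reservation protocols," *Proc. RTNS*, 2023, arXiv:2311.04513.

[12] M. Andrews, "Instability of FIFO in the permanent sessions model at arbitrarily small network loads," *ACM Trans. Algorithms*, 2009.

[13] J.-C. Bolot, "End-to-end packet delay and loss behavior in the Internet," *Proc. SIGCOMM*, 1993.

[14] A. Mifdaoui and T. Leydier, "Beyond the accuracy-complexity tradeoffs of compositional analyses using network calculus for complex networks," *Proc. CRTS*, 2017.

[15] A. Amit and N. Linial, "Random graph coverings I: General theory and graph connectivity," *Combinatorica*, 2002.

[16] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*, Cambridge University Press, 2012.

## Appendix: Proofs

### A. Proof of Theorem 1

A link delivers at most $\tau+1$ packets in a closed interval of length $\tau$. By (B1), the packets counted in $Q_\beta$ at time $t$ came off one link during $[t-T_\beta-\varphi,t]$. This gives the bound on $Q_\beta$.

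A packet that enters $p$ during $[t,t+\tau]$ satisfies one of the following:

- it reached the switch during $[t-\varphi,t+\tau]$;
- it is counted in $Q_\beta$ at time $t$, for an egress buffer $\beta$ that feeds $p$;
- it is counted in $Q_\beta$ at time $t-\varphi$, for an ingress buffer $\beta$ that feeds $p$.

The number of such packets is therefore at most
$$A(\tau)=k_p(\tau+\varphi+1)+\sum_{\beta\text{ feeds }p}Q_\beta .$$

Now let $i<j$ be packets of the flow such that $j$ leaves $p$ first. Then $j$ enters $p$ at some time $t$ and $i$ enters at time $t+\gamma$, with $0\le\gamma\le\lambda+\varphi$.

If the port is not idle between the two departures, they are at most $A(\gamma)$ apart. Otherwise, the busy period in which $i$ is served starts at some $s\in(t,t+\gamma]$. Then $i$ leaves by time $s+A(t+\gamma-s)$, which is at most $t+A(\gamma)$ because $k_p\ge1$, while $j$ leaves after $t$. In both cases the difference is at most $A(\lambda+\varphi)$, which is (1). ∎

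### B. Proof of Theorem 2

**Sufficiency.** Process the buffers in a topological order of $\Gamma$. If $\beta$ has no exposed port, its input is in order and any timeout is safe for it. Otherwise, its flow has RTO $0$ at the input of the fabric before the first exposed port. All buffers that feed the exposed ports already have their timeouts. Applying Theorem 1 to these ports in turn gives a finite RTO bound at $\beta$, valid whatever the remaining timeouts. Set $T_\beta$ to this bound.

**Necessity.** Let $T$ be safe, and let $\beta'$ feed a port $p$ that is exposed for $\beta$. We show that $T_\beta>T_{\beta'}$, which excludes cycles. Write $f=f(\beta)$, $g=f(\beta')$, $T'=T_{\beta'}$ and $m=\lfloor T'\rfloor+1$.

Only $f$ and $g$ emit packets. Unless stated otherwise, fabrics have zero delay and preserve order. Packet 1 of $g$ is sent long in advance and is lost on the link into the switch of $p$. By (B1), the buffers in earlier switches delay no packet in the executions below.

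*Case $f=g$.* Since $p$ is exposed for $\beta$, the buffer $\beta'$ is an ingress buffer. Let packets $2,\dots,m+2$ reach it at times $0,\dots,m$. By (B3), packet 2 is released at time $T'$. The fabric holds it until $T'+\varphi$. The other $m$ packets enter $p$ by time $m<T'+\varphi$. Hence packet 2 leaves $p$ at least $m$ time units after packet 3.

Packet 3 never waits in the remaining ports of the segment, so this gap does not shrink. By (B2), $T_\beta\ge m>T'$.

*Case $f\ne g$.* Let packets $2,\dots,m+1$ of $g$ reach the switch of $p$ at times $0,\dots,m-1$. Let packets 1 and 2 of $f$ reach it at times $m$ and $m+1$. We check below that this is feasible.

The fabric delays every packet of $g$ by $\varphi$. By (B3), whether $\beta'$ is an ingress or an egress buffer, all $m$ of them enter $p$ at time $T'+\varphi$. The fabric also delays packet 1 of $f$ by $\varphi$. Since
$$m+1<T'+\varphi<m+\varphi,$$
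the packets of $g$ are served after packet 2 of $f$ and before packet 1 of $f$. Let them be lost on the link out of $p$. The two packets of $f$ then reach $\beta$ at least $m+1$ apart, so $T_\beta>T'$.

It remains to obtain the stated arrival times when the two paths share earlier ports. We give a schedule in which, at every such port, the departure times are distinct integers and every packet enters one unit before it leaves. In such a schedule no packet waits.

The packets of $f$ have zero fabric delays, so they leave each port before $p$ at two consecutive integers. We schedule $g$ backwards along its path. At its last port before $p$, if any, the departure times are $0,\dots,m-1$. If $f$ uses this port before $p$, then its next port is $p$, because the ports of a path lie in distinct switches. Its packets then leave at $m$ and $m+1$, so there is no conflict.

At an earlier port $q$ of $g$, the tentative departure time of a packet is its departure time from the next port, minus 1. Suppose that $f$ uses $q$ before $p$, with departures at $a$ and $a+1$. Then every packet of $g$ whose tentative time is at most $a+1$ is scheduled two units earlier, and the next fabric holds it for $2<\varphi$ units. The departure times of $g$ remain strictly increasing integers, and they avoid $a$ and $a+1$. Continuing back to the source gives emission times at least one unit apart. ∎

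### C. Proof of Lemma 1

Fix an execution. Let $d_p$ be the largest delay in port $p$, or $0$ if the port is unused. It is finite because there are finitely many packets.

By (B1), a packet of $f$ that reaches $p$ does so within $H\varphi+J_{f,p}(d,T)$ of its emission. Hence at most
$$b_f+r_f\big(\tau+H\varphi+J_{f,p}(d,T)\big)$$
packets of $f$ enter $p$ in a closed interval of length $\tau$.

A packet that enters at time $t$, in a busy period that started at $s$, leaves no later than $s$ plus the number of entries during $[s,t]$. As $u\le1$, it follows that
$$d_p\le c_p+\sum_{f\ni p}r_fJ_{f,p}(d,T),\qquad c_p=\sum_{f\ni p}(b_f+r_fH\varphi).$$
Subtracting (2) gives $(I-M)(d-D(T))\le(c_p)_p$. Item 1 follows because $(I-M)^{-1}\ge0$.

The packets counted in $Q_\beta$ at a given time were emitted in an interval of length $H\varphi+J_{f,p}(d,T)$. Together with item 1, this gives item 2, after increasing $c$. ∎

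### D. Proof of Theorem 3

**Invariance.** The map $\Phi$ is monotone. Indeed, when $w$ increases, its support $S$ grows and $q_S(\beta)$ can only appear or move upstream. If it moves upstream from $q$, the term $F^S_q$ in (3) is replaced by $D_q$, which is at least as large by (2).

Use a tilde for the quantities of a refinement. Let $Lx$ be the vector that gives every copy the value of its original in $x$. Each copy of a port carries $N$ copies of each of its flows, at $1/N$ of the rate. Hence
$$\tilde MLx=LMx,\qquad \tilde D(Lw)=LD(w),\qquad\tilde\Phi(Lw)=L\Phi(w).$$
The first identity gives $\tilde M^k\mathbf 1=LM^k\mathbf 1$, so $\rho(\tilde M)=\rho(M)$ and $\tilde D$ is well defined. The third gives $\tilde\kappa\ge\kappa$.

Conversely, assume that $\tilde\Phi(\tilde w)\ge z\tilde w$ with $\tilde w\ne0$. Let $w_\beta$ be the maximum of $\tilde w$ over the copies of $\beta$. By monotonicity, $L\Phi(w)\ge\tilde\Phi(\tilde w)\ge z\tilde w$. Evaluating at a maximizing copy gives $\Phi_\beta(w)\ge zw_\beta$. Thus $\kappa\ge\tilde\kappa$.

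**Existence.** By invariance, it is enough to treat the network itself. We maintain a set of *settled* buffers, initially empty. Their timeouts are fixed, and none of them discards a packet, whatever the other timeouts.

Let $S\ne\emptyset$ be the set of the other buffers. Let $w$ be the vector of their timeouts, extended by $0$ outside $S$. The map $w\mapsto(G^S_\beta(D(w),w))_{\beta\in S}$ is given by a nonnegative matrix $K$.

We claim that there is a constant $C$, independent of $w$, such that the RTO at the input of every $\beta\in S$ is at most
$$C+(Kw)_\beta. \tag{5}$$
To see this, follow the segment of $\beta$, at the start of which the RTO is $0$.

- The exposed ports before $q_S(\beta)$, or all of them if $q_S(\beta)$ does not exist, are fed only by settled buffers. By Theorem 1, the RTO after them is bounded by a constant.
- At $q=q_S(\beta)$, Theorem 1 and item 2 of Lemma 1 bound the RTO by a constant plus $F^S_q(D(w),w)$. By linearity, the settled timeouts contribute only to the constant.
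- By item 1 of Lemma 1, every later port $p$, with its fabric, adds at most a constant plus $D_p(w)$.

This proves (5).

Let $y^{(k)}=\sum_{i=0}^kK^i\mathbf 1$ and $y=\lim_k y^{(k)}$, and let $U=\{\beta\in S:y_\beta<\infty\}$. The vector $y^{(k)}$ has support $S$, and on $S$ we have
$$\Phi(y^{(k)})=Ky^{(k)}\ge y^{(k)}-\mathbf 1.$$
If $U$ were empty, all entries of $y^{(k)}$ would tend to infinity, and (4) would give $\kappa\ge1$. Hence $U\neq\emptyset$.

Since $y=\mathbf 1+Ky$, we have $K_{\beta\beta'}=0$ for $\beta\in U$ and $\beta'\in S\setminus U$. Set $T_\beta=Cy_\beta$ for $\beta\in U$. For these buffers, (5) equals $T_\beta$, whatever the timeouts in $S\setminus U$. They are therefore settled. After finitely many repetitions, all buffers are settled. ∎

### E. Packet Trains

Consider a flow $g$ of rate $r\le1$, and let $J\ge0$. In a *train of span $J$*, packet 1 of $g$ is sent long in advance and is lost on the access link. Then $m=\lfloor rJ\rfloor+1$ packets are emitted at times $s+k/r$, for $k=0,\dots,m-1$. The first of them is the *head*. A train satisfies the source constraints, and $m-1\le rJ<m$.

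The *wait* of a packet in a port is the time from its entry to the start of its transmission.

**Lemma 2.** *Let $g\ni p$ send a train of span $J$, through fabrics that have zero delay and preserve order. Assume that:*

- *in every port of $g$ before $p$, all packets of other flows enter before the head;*
- *the waits of the head in these ports and the timeouts of the buffers of $g$ before $p$ add up to at least $J$.*

*If the head enters $p$ at time $t$, then the whole train enters $p$ during $[t,t+m-1]$. If, moreover, a buffer of $g$ feeds $p$ and has a timeout of at least $m-1$, then the whole train leaves this buffer and enters $p$ at time $t$.*

*Proof.* Consider a point of the path up to the input of $p$, with $\nu$ ports before it. Let $t_k$ be the time at which the packet emitted at $s+k/r$ passes this point. We show by induction along the path that
$$t_k\le\max\{t_0+k,\ s+k/r+\nu\}. \tag{6}$$
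This holds at the source. Denote times at the output of an element with a prime.

A buffer gives $t'_k=\max(t'_0,t_k)$ by (B3), which preserves (6). A port gives $t'_0\ge t_0+1$ and, by the first assumption, $t'_k=\max(t'_{k-1},t_k)+1$ for $k\ge1$. As $1/r\ge1$, induction on $k$ gives (6) with $\nu+1$.

By (B3), the head stays in every buffer for the full timeout. At the input of $p$, the second assumption thus gives
$$t\ge s+\nu+J\ge s+k/r+\nu .$$
By (6), $t_k\le t+k$, which is the first claim.

At the input of a buffer with timeout $T\ge m-1$ that feeds $p$, we have $t_0=t-T$. Then (6) gives $t_k\le t$, and the second claim follows from (B3). ∎

### F. Proof of Theorem 4

**Constants.** Choose $w$, with support $S$, such that $\Phi_\beta(w)>w_\beta$ for all $\beta\in S$. For $a\in(0,1]$, define
$$x^{(0)}=0,\qquad x^{(i)}_p=a\sum_{f\ni p}r_fJ_{f,p}(x^{(i-1)},w).$$
We have $x^{(i)}\le D(w)$, and $x^{(i)}\to D(w)$ when $a=1$. By continuity in $a$, there is an integer $\ell$ such that, for all $a$ close enough to 1,
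$$a\,G^S_\beta(x^{(\ell)},w)\ge w_\beta\quad\text{for all }\beta\in S. \tag{7}$$

Let $a=1-3/N$ and $\eta=\max_pD_p(w)/N$. Choose $N_0\ge4$ such that, for $N\ge N_0$, (7) holds and
$$\eta\le a\,\Big(\min_fr_f\Big)\Big(\min_{\beta\in S}w_\beta\Big). \tag{8}$$
Fix such an $N$. In the rest of the proof, $f,g,p,q,\beta$ are objects of the refinement, and a bar denotes the original of a copy.

**Step 1: removing short cycles.** Consider the bipartite graph that joins every flow of the refinement to its ports. Call a cycle *short* if its length is at most $4\ell+6$.

A fixed graph with $v$ vertices and $e$ edges has $O(n^v)$ possible placements in this graph. Each is present with probability at most $(n-e)^{-e}$, because the permutations are independent and uniform. If $e>v$, the graph therefore appears with probability $O(1/n)$.

Two distinct short cycles at distance at most 2 yield a connected subgraph of bounded size with $e>v$. Hence, with probability tending to 1, there is no such pair. We assume this from now on, and show that no timeout vector is safe.

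Declare one flow on each short cycle *silent*. Every port carries at most one silent flow. After the silent flows are deleted, the graph has no short cycle.

Let $T$ be any timeout vector. Let $\theta\ge0$ be the minimum of $T_\beta/w_{\bar\beta}$ over the buffers $\beta$ of non-silent flows with $\bar\beta\in S$. Then
$$T_\beta\ge\theta w_{\bar\beta}\quad\text{for every buffer }\beta\text{ of a non-silent flow.} \tag{9}$$
Let $\beta^*$ attain the minimum, and let $f^*$ be its flow.

In the graph without silent flows, the ball of radius $2\ell+3$ around $f^*$ is a tree, which we root at $f^*$. Only flows of this tree will emit packets, and all their ports are in the tree. The children of a port $p$ of depth less than $2\ell+3$ include at least $N-2$ copies of every flow that crosses $\bar p$. Fabrics have zero delay and preserve order, except for one packet in Step 3.

**Step 2: building backlogs.** We prove the following claim by induction on $i\le\ell$.

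> Let $p$ be a port of depth at most $2(\ell-i)+3$, and let $t$ be any time. The flows below $p$ can emit packets in such a way that all those that enter $p$ do so during $(t-\theta\eta-1,\,t)$, and a packet that enters $p$ at time $t$ waits at least $\theta x^{(i)}_{\bar p}$.

We call this an *$i$-jam at $(p,t)$*. For $i=0$, no packet is needed.

Let $i\ge1$. Every child $g$ of $p$ sends a train of span $\theta J_{\bar g,\bar p}(x^{(i-1)},w)$. Take the ports of $g$ before $p$ in path order. At each such port $q$, the entry time $t_q$ of the head is determined by the previous choices, and we place an $(i-1)$-jam at $(q,t_q)$. The flows of this jam cross only $q$ and ports below $q$. They therefore affect neither $t_q$ nor any other subtree. By (9), the assumptions of Lemma 2 hold for $g$ and $p$.

Define
$$\eta_p=\frac1N\sum_{\bar g\ni\bar p}r_{\bar g}J_{\bar g,\bar p}(x^{(i-1)},w)\le\eta .$$
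Since $g$ has rate $r_{\bar g}/N$, its train enters $p$ within an interval of length at most $\theta\eta_p$. Together, the trains have strictly more than $(N-2)\theta\eta_p$ packets.

The subtrees of distinct children meet only at $p$, so each can be shifted in time independently. Shift them so that every head enters $p$ at time $t-\theta\eta_p-\varepsilon$, with $0<\varepsilon<1$. All the packets then enter during the required interval. By time $t$, the port has served them for at most $\theta\eta_p+\varepsilon$. For $\varepsilon$ small enough, the remaining work is at least
$$(N-3)\theta\eta_p=\theta x^{(i)}_{\bar p}.$$
This proves the claim.

**Step 3: the discard.** By (7), the port $q_S(\bar\beta^*)$ exists. Let $q$ be its copy on the path of $f^*$. Flow $f^*$ emits packets 1 and 2 one unit apart, which is allowed because its burst is at least 2. They meet no other traffic before $q$.

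The fabric before $q$ delays packet 1 by $\varphi$. Thus packet 2 enters $q$ at some time $t$, and packet 1 enters at time $t+\varphi-1$. As $q$ is exposed for $\beta^*$, they cross no other buffer before reaching $\beta^*$.

Consider every child $g$ of $q$ that has a buffer $\beta$ feeding $q$ with $\bar\beta\in S$. Let it send a train of span $\theta J_{\bar g,\bar q}(x^{(\ell)},w)$, with $\ell$-jams placed at its earlier ports as in Step 2. By (8) and (9), the number $m$ of its packets satisfies
$$m-1\le\theta\eta\le\theta w_{\bar\beta}\le T_\beta .$$
By Lemma 2, the train enters $q$ at a single instant, which we shift to $t+(\varphi-1)/2$. Hence packet 1 of $f^*$ leaves $q$ later than packet 2 by at least
$$1+a\theta F^S_{\bar q}(x^{(\ell)},w)\ \ge\ 1+\theta\eta,$$
where the inequality follows from (8).

At every later port $p$ exposed for $\beta^*$, in path order, place an $\ell$-jam at the entry time of packet 1. Since the gap is at least $1+\theta\eta$, packet 2 enters before all packets of the jam and does not wait. Packet 1 waits at least $\theta x^{(\ell)}_{\bar p}$, and the gap grows by that much.

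By (3) and (7), the gap at $\beta^*$ is at least
$$1+a\theta\,G^S_{\bar\beta^*}(x^{(\ell)},w)\ \ge\ 1+\theta w_{\bar\beta^*}\ =\ 1+T_{\beta^*}.$$
By (B2), packet 1 is discarded. ∎

### G. Proof of Theorem 5

Let $\mu=u(H-1)/2$.

**Item 1.** Assume $\rho(M)<1/2$. Suppose that $\Phi(w)\ge zw$, with $z>0$, $w\ge0$ and $w\ne0$, and let $D=D(w)$. Since $F^S_q(D,w)\le D_q$, we have
$$zw_\beta\le\sum_{q\text{ exposed for }\beta}D_q .$$
In particular, $D\neq0$.

Distinct buffers of a flow have disjoint sets of exposed ports, and each set precedes its buffer. Hence
$$J_{f,p}(D,w)\le(1+1/z)\sum_{q\text{ before }p}D_q .$$
By (2), $D\le(1+1/z)MD$. Iterating this inequality with $D\ne0$ shows that $(1+1/z)\rho(M)\ge1$. Therefore
$$\kappa\le\frac{\rho(M)}{1-\rho(M)}<1,$$
and Theorem 3 applies.

Next, let $x\ge0$ be a Perron eigenvector of $M$. From $x_px_q\le(x_p^2+x_q^2)/2$ we obtain
$$\rho(M)\|x\|_2^2=\sum_fr_f\sum_{q\text{ before }p\text{ on }f}x_px_q\le\frac{H-1}2\sum_px_p^2\sum_{f\ni p}r_f\le\mu\|x\|_2^2 .$$
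Thus $u<1/(H-1)$ implies $\rho(M)<1/2$.

**Items 2 and 3.** Consider a ring with $H$ ports and $H$ flows of rate $u/H$. Each flow starts at a different port and crosses all $H$ ports. Every row of $M$ sums to $\mu$, so $\rho(M)=\mu<1$. By Theorems 3 and 4 and Lemma 1, it suffices to find a placement with $\kappa>1$. We take $w=\mathbf 1$. By symmetry, all $D_p(w)$ have the same value $D$.

For item 2, place ingress buffers at hops $2,\dots,H$ of every flow. Then (2) reads $D=\mu(D+1)$. Every buffer has one exposed port $q$. We have $F_q^S=D$, because the only flow that does not feed $q$ through a buffer has $J_{f,q}=0$. Hence $\kappa\ge\mu/(1-\mu)$, which exceeds 1 when $u>1/(H-1)$.

For item 3, place egress buffers at hops $s+1,2s+1,\dots,(s-1)s+1$. A flow has $\lfloor(i-1)/s\rfloor$ buffers before its $i$th port, and the average of this number over $i$ is $(s-1)/2$. Thus $D=\mu D+u(s-1)/2$. Every port is fed, and every buffer has at least $s-1$ exposed ports. Hence
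$$\kappa\ge(s-2)D=\frac{u(s-1)(s-2)}{2-u(s^2-1)},$$
which exceeds 1 when $u(2s^2-3s+1)>2$. ∎

### H. Proof of Theorem 6

Two distinct flows $(j,x)$ and $(j',x')$ share at most one port. Indeed, with $d=j-j'$, a common port at index $i$ of the first flow requires $x-x'=2di+d^2$ in $\mathbb Z_H$. This equation has one solution if $d\ne0$, and none if $d=0$.

Let $T$ be the smallest timeout. Let $\beta$ be a buffer that attains it, $f$ its flow, and $p$ its only exposed port. For each $i=0,\dots,H-1$, exactly one flow reaches $p$ after $i$ ports and $i$ buffers. Let this flow send a train of span $iT$, which has $m_i=\lfloor uiT/H\rfloor+1$ packets. All other flows emit nothing. We have $m_0=1$, $m_i-1\le T$, and
$$\sum_{i\ge1}m_i>\frac{uT(H-1)}2\ge T .$$
These flows meet only at $p$. By Lemma 2, each train enters $p$ at a single instant, which we can choose freely.

If the train of $f$ has at least two packets, let the fabric before $p$ delay its head by $\varphi$. Let all other trains enter $p$ during this delay. The second packet of the train of $f$ is served first and the head is served last. They reach $\beta$ at least $\sum_{i\ge0}m_i-1>T$ apart.

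If the train of $f$ has one packet, let $f$ instead emit packets 1 and 2 one unit apart, without loss. The fabric before $p$ delays packet 1 by $\varphi$, and all other trains enter $p$ between packet 2 and packet 1. These two packets reach $\beta$ at least $\sum_{i\ge0}m_i>T$ apart.

In both cases, $\beta$ discards a packet by (B2). ∎
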